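# Exact cooling criteria for almost sure convergence of annealing in analytic potentials

Claude

*Autonomous unpublished manuscript*

## 1. *Introduction*

Chan [2], extending one-dimensional work of Chan and Williams [3], studied a diffusion whose drift pulls towards a single point and whose noise is given by a matrix $\epsilon(t)$ of decreasing norm $\sigma(t)$. His criterion for almost sure convergence is
$$\sigma(t)^2\log t\to0. \tag{1·1}$$
Only the norm enters, so matrix and scalar cooling schedules behave alike.

Our purpose is to find what replaces (1·1) when nothing is assumed about the shape of the potential, so that its critical points may form a singular variety of minima and saddles. Let $U:\mathbb R^n\to\mathbb R$ be real analytic, let $W$ be a $d$-dimensional Brownian motion, and consider
$$dY_t=-\nabla U(Y_t)\,dt+\epsilon^{\top}(t)\,dW_t, \tag{1·2}$$
where $\epsilon(t)$ is a $d\times n$ matrix. We say that $Y$ *settles* if, almost surely on the event that it is defined for all time and bounded, $Y_t$ converges to a critical point of $U$.

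Without noise, $Y$ settles by a theorem of Łojasiewicz [10]. Under (1·1) a bounded path approaches the critical set (see Benaïm and Hirsch [1]), but it may wander along that set for ever. The strongest published convergence theorem we know for (1·2) is due to Dereich and Kassing [5], and requires $\sigma(t)=O(t^{-a})$ with $a>1$. They allow any drift comparable in size and direction to $-\nabla U$, and show that in this generality $a=1$ does not suffice. For stochastic gradient recursions see Tadić [15].

We shall give necessary and sufficient conditions on the cooling rate. They turn out to be different for matrix and for scalar schedules.

THEOREM 1. *Let $\sigma:[0,\infty)\to[0,\infty)$ be non-increasing and satisfy* (1·1).

(i) *$Y$ settles, in all dimensions, for every analytic $U$, every starting point and every deterministic measurable schedule with $\|\epsilon(t)\|=\sigma(t)$, if and only if*
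$$\int_1^\infty\sigma(t)^2\log t\,dt<\infty. \tag{1·3}$$

(ii) *With $\epsilon(t)=\sigma(t)I$, $Y$ settles, in all dimensions, for every analytic $U$ and every starting point, if and only if*
$$\int_1^\infty\sigma(t)^2\,dt<\infty. \tag{1·4}$$

Here $\|\cdot\|$ is the operator norm. The 'if' part of (i) holds for every progressively measurable $\epsilon$ with $\|\epsilon(t)\|\le\sigma(t)$, and so covers state-dependent noise. For the 'only if' part, one polynomial in seven variables serves for all $\sigma$.

In particular, the classical square-integrability condition of stochastic approximation does not ensure convergence, even for a polynomial potential and a deterministic schedule of decreasing norm. If $\sigma(t)^2=1/(t\log^2t)$ for large $t$, isotropic annealing always settles. Yet merely by changing the direction of the noise one can keep a bounded path oscillating for ever.

The main step is a pathwise estimate of the energy which needs only (1·1). Put
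$$h(s):=s^{-2}+\sup_{t\ge s}\sigma(t)^2\log t .$$

THEOREM 2. *Let $U$ be analytic, let $\sigma$ be as in Theorem* 1, *and let $\epsilon$ be progressively measurable with $\|\epsilon(t)\|\le\sigma(t)$. Almost surely on the event that $Y$ is bounded, $U(Y_t)$ has a limit $U_\infty$, and there are random $C,\delta,s_0>0$ such that*
$$|U(Y_t)-U_\infty|\le C\{h(s)+(t-s)^{-1-\delta}\}\qquad(s_0\le s<t). \tag{1·5}$$

Thus, however degenerate the potential, the noise contributes no more to the energy than the order $\sigma^2\log t$ familiar from a quadratic well.

The proofs rest on Parusiński's Lipschitz stratifications [12, 13]. These were applied to optimization by Lai and Song [8], who proved convergence of bounded deterministic subgradient sequences with steps of order $1/k$; see also Chzhen and Schechtman [4]. Here we let a stratification move with the level of $U$, and use its velocity to build test functions for Itô's formula. The counterexample is a noise-driven ratchet, an idea familiar in physics (see Reimann [14]).

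## 2. *The basic machinery: moving stratifications*

'Subanalytic' will mean globally subanalytic. Let $X\subset\mathbb R^N$ be a compact subanalytic set which is the closure of its interior. A *stratification* is a chain of closed subanalytic sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^N=X$ in which $X^k\setminus X^{k-1}$ is empty or a smooth $k$-manifold. The components of these manifolds are the *strata*. A vector field is *stratified* if it is tangent to the strata.

Suppose we are given finitely many subanalytic subsets of $X$, one of them a point, and a finite list of continuous subanalytic functions on $X$. Then there is a stratification in which the subsets are unions of strata, the listed functions are smooth on each stratum, and the following hold for some $C$.

(L1) If $X^{k-1}\subset E\subset X^k$, every stratified $L$-Lipschitz field on $E$ extends to a stratified $CL$-Lipschitz field on $X$.

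(L2) If $\xi$ is a stratified $L$-Lipschitz field on $X$ and $f$ is listed, then $|df(\xi)|\le CL|f|$.

(L3) $X^k\setminus X^{k-1}$ is a union of at most $C$ sets, called *pieces*, such that any two points $q,q'$ of one piece are joined in $X^k\setminus X^{k-1}$ by an arc of length at most $C|q-q'|$.

Property (L1) is Mostowski's Lipschitz condition, in the form of [12, Proposition 1·5]. The existence of stratifications with (L1) and (L2) is due to Parusiński [13]; see also [11]. Note that (L2) passes to refinements. Also, the flow of a stratified Lipschitz field preserves the strata, so (L2) passes by continuity from the open strata to the others. Property (L3) is Kurdyka's theorem [7].

We also use the following case of Whitney's extension theorem (see [9]).

(W) Suppose that a field $N$ on a subset of $\mathbb R^n$ satisfies $|N(q)-N(q')|\le L|q-q'|$ and $|N(q)\cdot(q-q')|\le L|q-q'|^2$. Then some function $G$ on $\mathbb R^n$ with $CL$-Lipschitz gradient has $G=0$ and $\nabla G=N$ on that subset.

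Fix a closed ball $B\subset\mathbb R^n$ centred at $0$. We study the level sets $\{U=b\}$ as $b\downarrow0$. Write $u=\log b$, and identify $(x,u)$ with the point $(b^2x,b)$ of the horn
$$H:=\{(b^2x,b):x\in B,\ 0\le b\le1\}.$$
Let $H_b$ be its slice at height $b$. A *moving stratification* is a stratification $(X^k)$ of $H$, as above, in which the origin, the axis $\{x=0\}$ and the set $\{U(x)=b\}$ are unions of strata, and $b(U(x)-b)$ is listed. From now on $b$ is small, and constants do not depend on $b$.

By (L1) there is a stratified Lipschitz field on $H$ equal to $(0,b)$ on the axis near the origin. Its last component is $b+O(b^2)$. Multiply it by the factor which makes this component exactly $b$. The result $w$ is still Lipschitz, because at height $b$ the field is $O(b)$ and the factor has Lipschitz constant $O(1/b)$. In the coordinates $(x,u)$ we have $w=(\zeta_u(x),1)$, with $\zeta_u$ bounded and Lipschitz uniformly in $u$.

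The strata are therefore transverse to the slices, and the sets
$$Z^k_u:=\{x:(x,u)\in X^{k+1}\}$$
stratify $B$. Let $P(x,u)$ be the orthogonal projection onto the tangent space of the stratum of $B$ through $x$. The *normal velocity* is
$$V(x,u):=(I-P(x,u))\,\zeta_u(x).$$
It is the shortest vector for which $(V,1)$ is tangent to the stratum of $H$. A field $\xi$ is *admissible* at level $u$ on a set if $(I-P)\xi=V$ there. A function is admissible if its gradient is.

LEMMA 1. *The stratifications $(Z^k_u)$ satisfy* (L1) *and* (L3) *uniformly in $u$. If $\xi$ is $L$-Lipschitz and admissible on $B$, then $|df(\xi,1)|\le C(1+L)|f|$ on $H_b$ for each listed $f$. In particular*
$$|\xi\cdot\nabla U-b|\le C(1+L)\,|U-b|\quad\text{on }B. \tag{2·1}$$

*Proof.* The flow of $w$ retracts the part of $H$ between heights $b/2$ and $2b$ onto $H_b$. This retraction is $C$-Lipschitz and preserves strata. Since $H_b$ has diameter $O(b^2)$, we obtain (L3), and also
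$$\operatorname{dist}(p,X^k\cap H_b)\le C\operatorname{dist}(p,X^k)\qquad(p\in H_b,\ k\ge1). \tag{2·2}$$

Let $\xi_0$ be stratified and $L$-Lipschitz on $E$, where $Z_u^{l-1}\subset E\subset Z_u^l$. Regard it as the $L$-Lipschitz field $(b^2\xi_0,0)$ on a subset of $H_b$. We extend it to $H$, starting with the zero field on $X^1$. Suppose we have a stratified $CL$-Lipschitz field on $X^k$ agreeing with $\xi_0$ on $E\cap X^k$. If $E\not\subset X^k$, then $E\supset X^k\cap H_b$, so by (2·2) the two fields together are $CL$-Lipschitz on $X^k\cup(E\cap X^{k+1})$. In either case (L1) gives an extension to $X^{k+1}$ agreeing with $\xi_0$.

We end with a stratified $CL$-Lipschitz field $\tilde\xi$ on $H$. On $H_b$ the field $\tilde\xi-b^{-1}\tilde\xi_{n+1}w$ is horizontal, stratified and $CL$-Lipschitz, which proves (L1). For the inequality, take $E=B$ and $\xi_0=\xi-\zeta_u$, and apply (L2) to $\tilde\xi$ and to the field from which $w$ was obtained. ∎

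Suppress $u$ for the moment. Let $k\ge1$, let $q,q'\in Z^k\setminus Z^{k-1}$, and put $\Delta(q):=\operatorname{dist}(q,Z^{k-1})$. For a unit tangent vector $\tau$ at $q$, apply (L1) to the field equal to $0$ on $Z^{k-1}$ and to $\Delta(q)\tau$ at $q$. This gives
$$\|P(q)-P(q')\|\le C|q-q'|/\Delta(q). \tag{2·3}$$
If $q$ and $q'$ lie in one piece, integration along the arc in (L3) then gives
$$|(I-P(q))(q'-q)|\le C|q-q'|^2/\Delta(q). \tag{2·4}$$

Itô's formula needs admissible fields which are gradients. The next lemma supplies them.

LEMMA 2. *Let $L\ge1$ and $Z^{k-1}\subset E\subset Z^k$. Let $\psi:\mathbb R^n\to\mathbb R$ have $L$-Lipschitz gradient and be admissible on $E$.*

(a) *The error $N:=(I-P)\nabla\psi-V$ is $CL$-Lipschitz on $Z^k$.*

(b) *Some $\psi'$ with $CL$-Lipschitz gradient is admissible on $Z^k$ and has the same values and gradient as $\psi$ on $E$.*

(c) *Suppose $\omega$ is $L$-Lipschitz, $|\nabla\psi|\le\omega$ everywhere and $|V|\le\omega$ on $Z^k$. Then we can also arrange that $|\nabla\psi'|\le C\omega$ everywhere.*

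*The same holds, with $\zeta=V=0$, for a fixed stratification of $B$ satisfying* (L1) *and* (L3).

*Proof.* If $k=0$, then $P=0$ and (a) is clear. Otherwise, $\nabla\psi-\zeta$ is stratified on $Z^{k-1}$; let $\xi$ be an extension of this restriction given by (L1). Then $N=(I-P)(\nabla\psi-\zeta-\xi)$. The last factor is $CL$-Lipschitz and at most $CL\Delta$ in size, so (2·3) gives (a).

Let $A$ be a piece of $Z^k\setminus Z^{k-1}$, a single point if $k=0$. The error vanishes on $E$, so
$$|N(q)|\le CL|q-x|\qquad(q\in A,\ x\in E). \tag{2·5}$$
For $k\ge1$ the vector $N(q)$ is normal and has length at most $CL\Delta(q)$. Hence (2·4) gives $|N(q)\cdot(q-q')|\le CL|q-q'|^2$ on $A$. Thus (W) applies to $N$ on $E\cup A$, and $\psi-G$ is admissible on $E\cup A$. Treating the pieces in turn proves (b).

For (c), prescribe in addition $G=0$ and $\nabla G=0$ on
$$F:=\{x:L\operatorname{dist}(x,A)\ge\omega(x)\}.$$
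This is allowed, because $|N(q)|\le2\omega(q)$ shows that (2·5) also holds for $x\in F$. If $x\notin F$, choose $q\in A$ with $L|x-q|<\omega(x)$. Then $|\nabla G(x)|\le2\omega(q)+CL|x-q|\le C\omega(x)$. ∎

LEMMA 3. (a) *There are $\eta,\delta\in(0,\frac13)$ such that, for each small $b$, some $\psi_b$ with $C$-Lipschitz gradient satisfies $|\nabla\psi_b|\le Cb^\delta$ and*
$$\tfrac12b\le\nabla\psi_b\cdot\nabla U\le\tfrac32b\quad\text{on }B\cap\{e^{-3\eta}b\le U\le e^{3\eta}b\}.$$

(b) *There is a countable family of functions $\Phi$, separating the points of $B$, each of which has Lipschitz gradient and satisfies $|\nabla\Phi\cdot\nabla U|\le C_\Phi|U|$ on $B$.*

*Proof.* (a) $V$ is bounded and subanalytic in $(x,b)$. Choose a subanalytic curve $q(b)\in B$ at which $|V|$ is at least half its supremum over the slice. For small $b$ the curve lies in one stratum of $H$, so $|V|\le|bq'(b)|$ along it. The Puiseux expansion of $q$ now gives $\sup|V|\le Cb^\delta$. Starting from $\psi=0$, apply Lemma 2 for $k=0,\dots,n$ with $\omega=Cb^\delta$, and use (2·1).

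(b) Stratify $B$ with $U$ listed. Let $x\ne x'$, labelled so that $x\in Z^k\setminus Z^{k-1}$ and $x'\in Z^k$. Take a smooth compactly supported function equal to $1$ near $x$ and to $0$ near $Z^{k-1}\cup\{x'\}$. By Lemma 2 we can make its gradient stratified without changing its values at $x$ and $x'$. Now use (L2). A countable subfamily suffices because $C(B)$ is separable. ∎

## 3. *Barriers*

An *$m$-barrier of height $b$* consists of a closed set $D\subset B$, a number $r\ge b/m$, and a function $\psi$ with $m$-Lipschitz gradient, such that
$$|\nabla\psi|\le mr\quad\text{and}\quad\nabla\psi\cdot\nabla U\ge b/m\quad\text{on }D.$$
A path *forces* the barrier if $\psi$ increases by at least $r^2/m$ over an interval of time spent in $D$. The next result is purely geometric. It says that a path cannot climb without moving against the drift on a scale where Itô's formula can detect it.

PROPOSITION 4. *Given $\eta\in(0,1)$, there are $m$ and $C$ with the following property. For each small $b$ there is a family of at most $Cb^{-n}$ $m$-barriers of height $b$ such that every continuous path in $B$ from $\{U=b\}$ to $\{U=e^\eta b\}$ forces one of them.*

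We use moving stratifications $\Sigma_n,\Sigma_{n-1},\dots,\Sigma_0$, each refining the one before. Their normal velocities satisfy $|V_{j+1}|\le|V_j|$.

We require that (L2) for $\Sigma_j$ hold for the components $g$ of $V_{j+1}$ on the manifold $X^{j+1}\setminus X^j$ of $\Sigma_{j+1}$, at small heights. To arrange this, list $f=\operatorname{dist}(\cdot,X^j)$ and a continuous subanalytic extension of $fg$ to $H$. The extension exists because $g$ is bounded, and (L2) passes to quotients.

Put $u_y:=\log U(y)$. For $L\ge1$, say that $y$ is *$(j,L)$-clear* if
$$|V_j(z,u)|\le L|z-y|\quad\text{whenever } z\in Z^{j-1}_u(\Sigma_j)\text{ and }|u-u_y|\le1/L .$$
Informally, no stratum of dimension less than $j$ is about to sweep through $y$. Every point is $(0,1)$-clear. No point is $(n,L)$-clear, because $y\in Z^{n-1}_{u_y}(\Sigma_n)$ and $V_n(y,u_y)\cdot\nabla U(y)=U(y)\ne0$.

Fix $j<n$, and write
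$$M_u:=Z^j_u(\Sigma_{j+1}),\qquad Z_u:=Z_u^{j-1}(\Sigma_j).$$
Let $V$, $P$ and admissibility refer to $\Sigma_j$. A point of $M_u\setminus Z_u$ lies in $j$-dimensional strata of both slices, and the two velocities agree there.

Suppose that $y$ is $(j,L)$-clear but not $(j+1,L')$-clear. Then there is a *witness* $(q,u_*)$ with
$$q\in M_{u_*},\qquad|u_*-u_y|\le1/L',\qquad r:=|V(q,u_*)|>L'|q-y|. \tag{3·1}$$
Write $V_*,P_*$ for the values at $(q,u_*)$, and put
$$\rho(x,u):=|u-u_*|+|x-q|/r .$$

LEMMA 5. *There are $C$ and $\alpha\in(0,1)$, depending on $L$ but not on $y$ or $L'$, such that the following hold if $L'\ge1/\alpha$.*

(a) *For each $\tau$ in the range of $P_*$ with $|\tau|\le r$, some $\psi$ with $C$-Lipschitz gradient satisfies $\nabla\psi(q)=V_*+\tau$ and*
$$\nabla\psi\cdot\nabla U\ge\tfrac12e^{u_*}\quad\text{on }B\cap\{|\log U-u_*|\le\alpha\}.$$
*Moreover $r\ge e^{u_*}/C$.*

(b) *$|V(x,u)|\le C(r+|x-q|)$ for $x\in B$ and $|u-u_*|\le\alpha$.*

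(c) *There is a set $\Gamma$ of at most $C$ vectors such that, if $x\in M_u$ and $\rho=\rho(x,u)\le\alpha$, then*
$$r^{-1}\{(I-P_*)(x-q)-(u-u_*)V_*\}$$
*lies within $C\rho^2$ of $\Gamma$.*

*Proof.* Let $|u-u_y|\le1/L$. Lemma 2, with $\omega=L|\cdot-y|$, gives a function $\psi_0$ which is admissible on $Z_u$, has $C$-Lipschitz gradient and satisfies $\nabla\psi_0(y)=0$. By Lemma 2(a),
$$|V(x,u)|\le C_1\{|x-y|+\operatorname{dist}(x,Z_u)\}\qquad(x\in M_u).$$
If $j=0$ we take $\psi_0=0$, and the distance is infinite.

Call $x\in M_u$ *fast* if $|x-y|<|V(x,u)|/2C_1$. A fast point is at distance at least $|V(x,u)|/2C_1$ from $Z_u$, and there $|\nabla\psi_0|\le C|V|$. Let $\tau$ be a tangent vector at $x$ no longer than $V(x,u)$. By adding to $\psi_0$ a bump function with $C$-Lipschitz gradient, supported off $Z_u$, we can make the gradient at $x$ equal to $V(x,u)+\tau$. Lemma 2(b), starting from $E=Z_u\cup\{x\}$, then gives a function $\psi$ such that
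$$\psi\text{ is admissible on }B,\qquad\operatorname{Lip}\nabla\psi\le C,\qquad\nabla\psi(x)=V(x,u)+\tau . \tag{3·2}$$

For large $L'$ the witness is fast, so (3·2) and (2·1) give the first part of (a). Evaluating at $y$, where $|\nabla\psi|\le Cr$, gives the second part.

Let $c(u)$ solve $c'=V(c,u)$, $c(u_*)=q$, within its stratum. While $c(u)$ is fast, (3·2) with $\tau=0$ and Lemma 1, applied to the components of $V$, give $|c''|\le C|c'|$. By continuity, on an interval $|u-u_*|\le1/C$ the curve stays fast, has speed between $r/2$ and $2r$, and remains at distance at least $r/4C_1$ from $Z_u$. In particular it does not leave its stratum.

Use (3·2) at $c(u)$. Since $V=(I-P)\nabla\psi$ on $B$, we get (b). The same formula, together with (2·3) and $|c''|\le Cr$, shows that
$$x\notin Z_u\quad\text{and}\quad|V(x,u)-V_*|\le Cr\rho(x,u)$$
whenever $x\in M_u$ and $\rho(x,u)$ is small enough.

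Now let $x$ be as in (c), and follow the flow of $V$ from $(x,u)$ to level $u_*$. We reach a point $x'\in M_{u_*}$ with
$$x-x'=(u-u_*)V_*+O(r\rho^2).$$
For each piece $A$ of dimension $j$ at level $u_*$, let $x_A$ be a point of $\bar A$ nearest to $q$. If $x'\in A$, then $x'$ and $x_A$ are within $Cr\rho$ of $q$. By (2·3) and (2·4), $(I-P_*)(x'-x_A)=O(r\rho^2)$; when $j=0$ we simply have $x'=x_A$. So the vectors $r^{-1}(I-P_*)(x_A-q)$ form a suitable $\Gamma$. ∎

*Proof of Proposition* 4. Given $m$ and $b$, define a family as follows. For each $j<n$ and all integers $L,L'\le m$ with $L'\ge1/\alpha(L)$, consider the points of $B\cap\{b\le U\le e^\eta b\}$ which are $(j,L)$-clear but not $(j+1,L')$-clear. Choose a $(b/m)$-net of $O((m/b)^n)$ points in this set, and a witness for each net point.

For each witness take the functions of Lemma 5(a) with $\tau=0$ and $\tau=\pm re_i$, where $(e_i)$ is an orthonormal basis of the range of $P_*$. Put
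$$D:=\{x\in B:|x-q|\le r,\ |\log U(x)-u_*|\le\alpha\}.$$
Keep those triples which are $m$-barriers. For fixed $L$, all are kept once $m$ is large.

Suppose that for every $m$ there are a small $b=b_m$ and a path $\gamma=\gamma_m$ which makes the climb and forces no barrier in the family. We may assume that it stays in $\{b\le U\le e^\eta b\}$. Put $u(t):=\log U(\gamma(t))$. A *climb* will mean a sequence of intervals $[s,t]=[s_m,t_m]$, defined along some subsequence of $m$, such that
$$\liminf\{u(t)-u(s)\}>0,\qquad\min_{[s,t]}u-u(s)\to0 .$$
Its *foot* is $\gamma(s)$. The paths themselves form a climb.

Let $j<n$ be the largest index such that the foot of some climb is $(j,L)$-clear for a fixed integer $L$, and fix such a climb. By maximality, the foot of *any* climb fails to be $(j+1,L')$-clear for some sequence $L'\to\infty$, which we may take with $L'\le m$. So our family contains the barriers of a witness $(q,u_*)$ for which
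$$\rho(s)\to0,\qquad\text{where }\rho(\cdot):=\rho(\gamma(\cdot),u(\cdot)).$$
Here we used (3·1) and $r\ge b/C$. Pass to a subsequence along which each element of $\Gamma$ either tends to $0$ or stays away from $0$. Choose a constant $\alpha'>0$ which is small compared with $\alpha$, with $1/C$, with the rise of the climb, and with the elements of the second kind.

Let $t'\in(s,t)$ be the first time at which $\rho=\alpha'$. We find a second foot in $[s,t']$. If $\max_{[s,t']}u-u_*\to0$, then $[t',t]$ is a climb, and we put $s':=t'$. Otherwise, along a subsequence, this maximum exceeds $u_*+2c$ for some $c>0$. We then let $s'$ be the last time before the maximum at which $u=u_*+c$. In both cases $y':=\gamma(s')$ is the foot of a climb. Moreover $\rho:=\rho(s')$ is at most $\alpha'$ and bounded away from $0$, and $u(s')-u_*\ge-o(1)$.

By maximality of $j$, there is $x\in M_u$ with $u-u(s')\to0$ and $|x-y'|=o(|V(x,u)|)$. Lemma 5(b) gives $|x-y'|=o(r)$. Lemma 5(c) and the choice of $\alpha'$ then give
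$$(I-P_*)(y'-q)=(u(s')-u_*)V_*+O(r\rho^2)+o(r).$$
Choose $\tau$ from our list with $\tau\cdot(y'-q)\ge r|P_*(y'-q)|/\sqrt n$. For the corresponding $\psi$, Taylor's formula at $q$ yields
$$\frac{\psi(y')-\psi(\gamma(s))}{r^2}\ge u(s')-u_*+\frac{|P_*(y'-q)|}{r\sqrt n}-C\rho^2-o(1)\ge\frac{\rho}{2\sqrt n}-C\rho^2-o(1).$$
The right side is bounded below by a positive constant, and $\gamma$ stays in $D$ during $[s,s']$. So the barrier is forced for large $m$, a contradiction. ∎

Apply the proposition to $-U$, reverse the paths and change the sign of $\psi$. This gives the same result for paths from $\{U=-e^\eta b\}$ to $\{U=-b\}$. Lemma 3(a) likewise has a version on the band $\{e^{-3\eta}b\le-U\le e^{3\eta}b\}$.

## 4. *Proof of Theorem* 2

It suffices to work on the event that $Y$ stays in the interior of a fixed ball $B$. We may then alter $U$ away from $B$ so that it is smooth with compact support. If $\nabla\psi$ is $m$-Lipschitz, Itô's formula applied to mollifications of $\psi$ gives
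$$\Big|\psi(Y_t)-\psi(Y_s)+\int_s^t\nabla\psi\cdot\nabla U\,dt'-\int_s^t\nabla\psi\cdot\epsilon^\top dW\Big|\le\frac{nm}2\int_s^t\sigma^2\,dt' . \tag{4·1}$$

Take $\eta$ from Lemma 3, and let $b$ run through the small numbers of the form $e^{-i\eta}$, $i\in\mathbb N$. Consider, for both signs of $U$, the barriers of Proposition 4 and the functions $\psi_b$. After increasing $m$, the latter are also $m$-barriers on their bands, with $r=b^\delta$.

For any of these barriers, $\int1_D(Y)\nabla\psi\cdot\epsilon^\top dW$ has quadratic variation growing at rate at most $m^2r^2\sigma^2$. Suppose $b\ge Kh(s)$. By the exponential martingale inequality, the probability that its increment over $[s,t]$ exceeds $\{b(t-s)+r^2\}/2m$ for some $t$ is at most
$$\exp\{-b/(2m^4\sigma(s)^2)\}\le s^{-K/2m^4}.$$
There are $O(s^{2n})$ barriers with $b\ge h(s)$. For large $K$, therefore, the Borel–Cantelli lemma excludes all these events at the times $s=k^{1/10}$, $k$ large.

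Between consecutive such times, the oscillation of $Y$ is eventually at most $s^{-4}$. This is $o(r)$, since $r\ge s^{-2}/m$. So (4·1) gives the following, almost surely. If $s$ is large, $b\ge Kh(s)$, and $Y$ stays in $D$ during $[s,t]$, then
$$\psi(Y_t)-\psi(Y_s)<\frac{r^2}m-\frac b{4m}(t-s).$$
Since $\psi_b$ oscillates by $O(b^\delta)$ on $B$, two facts follow for $b\ge Kh(s)$.

(A) After time $s$, $U(Y)$ never rises from $b$ to $e^\eta b$, nor from $-e^\eta b$ to $-b$.

(B) After time $s$, $|U(Y)|$ never stays in $[e^{-3\eta}b,e^{3\eta}b]$ for longer than $Cb^{\delta-1}$.

The same holds for $U-c$, for each $c\in U(B)$, at levels in some neighbourhood of $c$. Cover $U(B)$ by finitely many slightly smaller neighbourhoods, and suppose that $\liminf U(Y_t)$ lies in the one about $c$. If it differed from $c$, then (A) would eventually confine $U(Y)-c$ to a single band, contrary to (B). So it equals $c$. Since $h(s)\to0$, (A) shows that $U(Y_t)\to c$. In particular $U_\infty$ takes finitely many values, and we may assume that $U_\infty=0$.

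By (A), convergence to $0$ implies $U(Y_t)\ge-Ch(t)$ for large $t$. On the other side, once $U(Y)\le b$ it stays below $e^\eta b$, and by (B) it is at most $e^{-\eta}b$ at some point within a further time $Cb^{\delta-1}$. Summing a geometric series, we find that $U(Y_t)\le e^\eta b$ whenever $b\ge Kh(s)$ and $t-s\ge Cb^{\delta-1}$. As $1/(1-\delta)\ge1+\delta$, this proves (1·5). ∎

## 5. *Proof of the 'if' parts of Theorem* 1

In both cases (1·4) holds. Again we work in $B$ with $U_\infty=0$. It is enough to prove that
$$\int^\infty|U(Y_t)|\,dt<\infty. \tag{5·1}$$
Indeed, (4·1) then shows that $\Phi(Y_t)$ converges for every $\Phi$ in Lemma 3(b), so $Y$ has only one limit point. Since $\int\epsilon^\top dW$ converges, (1·2) shows that this point is critical.

Monotonicity and (1·4) give $\sigma(t)^2\le1/t$ for large $t$. Hence, for large $s$,
$$h(s)\le s^{-2}+\sigma(s)^2\log\sigma(s)^{-2}\le2\sigma(s)^2\log s+3s^{-2}\log s. \tag{5·2}$$
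Under (1·3), therefore, (5·1) follows from (1·5) with $s=t/2$. This proves the 'if' part of (i).

For (ii) we must remove the logarithm. We use reversibility, through $L^2$ estimates against a changing Gibbs measure in the manner of Holley, Kusuoka and Stroock [6]. Put $T(t):=\sigma(t)^2/2$, consider the interval $[2^i,2^{i+1}]$, and set
$$v:=i^22^{-i},\qquad T_0:=i^{-3}2^{-i},\qquad D:=\operatorname{int}B\cap\{|U|<v\}.$$
By (1·5) and (5·2), $Y$ lies in $D$ throughout this interval when $i$ is large.

Let $t_1$ be the supremum of the times in the interval at which $T\ge T_0$, or $2^i$ if there are none. For $t\ge t_1+i^{-4}2^i$ in the interval, (1·5) and (5·2) give $|U(Y_t)|\le Ci^{-2}2^{-i}$. So the part of the interval outside $J:=[2^i+T_0,t_1]$ contributes $O(i^{-2})$ to (5·1). It remains to show that, for a suitable $C_0$, the probabilities
$$p_i:=\mathbb P\Big(Y\in D\text{ on }J,\ \int_J(|U(Y_t)|-C_0T(t))\,dt\ge i^{-2}\Big)$$
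are summable.

Take a smooth partition of unity $(\chi_b)$ subordinate to the bands of Lemma 3(a), of both signs, with $|\chi_b'|\le C/b$. Put $\xi:=\sum\chi_b(U)\nabla\psi_b$, the sum being over $T_0\le b\le e^{3\eta}v$. This field is Lipschitz, and on $D$
$$\xi\cdot\nabla U\ge|U|/C-CT_0,\qquad|\xi|\le Cv^\delta,\qquad|\operatorname{div}\xi|\le C .$$
The last bound holds because $\chi_b'(U)\,\nabla U\cdot\nabla\psi_b$ is bounded.

For a constant $T\ge T_0$, let $d\mu_T=e^{-U/T}dx$. For $g\in C_c^\infty(D)$ we have
$$\int(\xi\cdot\nabla U)g^2\,d\mu_T=T\int\operatorname{div}(g^2\xi)\,d\mu_T .$$
By the Cauchy–Schwarz inequality it follows that
$$v^{-\delta}\int(|U|-C_0T)g^2\,d\mu_T\le T\int|\nabla g|^2\,d\mu_T+CT\int g^2\,d\mu_T .$$
The first term on the right is the Dirichlet form of the diffusion at temperature $T$. So its Feynman–Kac semigroup with potential $v^{-\delta}(|U|-C_0T)$, killed outside $D$, has norm at most $e^{CTt}$ on $L^2(D,\mu_T)$.

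For the process started at $x$ at the beginning of $J$, define
$$g(x):=\mathbb E\Big[\exp\Big\{v^{-\delta}\int_J(|U(Y_t)|-C_0T(t))\,dt\Big\};\ Y\in D\text{ on }J\Big].$$
Suppose first that $T$ is a step function. A change from $T$ to $T'$ alters $L^2$ norms on $D$ by a factor at most $\exp(v|1/T-1/T'|)$. As $T$ is monotone and $v/T_0=i^5$, we obtain $\|g\|_{L^2(dx)}\le\exp(Ci^5)$. For general $T$, approximate by monotone step functions. The solutions converge uniformly in probability and $D$ is open, so Fatou's lemma preserves the bound.

Over $[2^i,2^i+T_0]$ the Girsanov density of $Y$ with respect to the driftless process has bounded second moment. The endpoint of the driftless process has density at most $CT_0^{-n}$. Hence $\mathbb E\,g(Y_{2^i+T_0})\le CT_0^{-n/2}\|g\|_{L^2(dx)}$, and
$$p_i\le\exp(Ci^5-i^{-2}v^{-\delta}).$$
This is summable, which proves (5·1). ∎

## 6. *Proof of the 'only if' parts of Theorem* 1

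For (ii), take $U=(|x|^2-1)^2$ on $\mathbb R^2$. By (1·1) the oscillation of $\int\sigma\,dW$ over $[k,k+1]$ tends to $0$ almost surely. So with positive probability $Y$ eventually stays near the unit circle. Its argument is a local martingale with quadratic variation $\int\sigma^2|Y|^{-2}dt$. If (1·4) fails, $Y$ therefore does not converge on this event.

For (i) we build two switches which can be set by the direction of the noise. One keeps the barriers at the height $\sigma^2\log(1/\sigma)$ which the noise can just cross. The other drives a slow coordinate to and fro, at a speed proportional to that height.

*A switch.* Identify $\mathbb R^2$ with $\mathbb C$. For $a\in\{0,1\}$ define, on the sector $\{\varrho e^{i\theta}:\varrho>0,\ |\theta|<1\}$,
$$Q_a:=\varrho+\varrho^{-1}-2+G_a(\theta).$$
Here $G_a$ is smooth, tends to $\infty$ at $\pm1$, and has only the critical points $0,\pm\frac12$, with $G_a(0)=3$ and $G_a(\pm\frac12)=\pm a$. Write $Q$ for either function.

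Let $O_\pm$ be the component about $e^{\pm i/2}$ of an open sublevel set of $Q$. We take it so small that $|w-e^{\pm i/2}|$, $|Q\mp a|$ and $|w||\nabla Q|$ are all below $1/20$ on it. Consider
$$dw=(-\nabla Q(w)+\beta)\,d\tau+\sqrt\kappa\,e^{\pm i/4}\,dB_\tau, \tag{6·1}$$
where $B_\tau$ is a real Brownian motion, $\beta$ and $\kappa$ are adapted, and $|\beta|\le\beta_0$.

A *pulse* of sign $\pm$ and length $\Theta$ is a period of this motion followed by a period with $\kappa=0$. Each period lasts between $\Theta/C$ and $C\Theta$, for some fixed $C$. Put $\ell:=\log\Theta$.

LEMMA 6. *There is $K\ge1$ such that, for each $R\ge K$, the following holds with $\Lambda:=4+6R$ and $\beta_0$ small enough. Without noise, $\{Q\le4\}$ and $O_\pm$ are invariant. If $\Theta$ is large, a pulse with $\kappa\le R/\ell$ started in $\{Q\le4\}$ has these properties, with probability at least $1-\Theta^{-4}$:*

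(a) *it stays in $\{Q<\Lambda\}$ and ends in $\{Q\le4\}$;*

(b) *if $\kappa\le1/(6\ell)$ and it starts in $O_+$, it ends in $O_+$;*

(c) *if $\kappa\ge K/\ell$ throughout the first period, it ends in $O_\pm$, according to its sign.*

*Proof.* Stop the process on leaving $\{Q<\Lambda\}$. Without noise, $Q$ decreases at a definite rate outside any fixed neighbourhood of its critical points, provided $\beta_0$ is small. This gives the invariance.

If $\kappa\le k$, the drift of $e^{Q/k}$ is at most
$$k^{-1}e^{Q/k}\{-\tfrac12|\nabla Q|^2+\beta_0|\nabla Q|+Ck\}.$$
For small $k$ and $\beta_0$ this is negative on $\{4\le Q\le\Lambda\}$. With $k=R/\ell$, the probability of reaching $\Lambda$ is therefore at most $C\ell\,\Theta e^{-(\Lambda-4)/k}=C\ell\,\Theta^{-5}$. This gives (a). The same argument on $\{\frac32\le Q\le\frac52\}$, with $k=1/(6\ell)$, gives (b).

For (c), take the sign $+$; the other case is similar. The noise is parallel to the ray $\{\theta=\frac14\}$. Since $G_a'(\frac14)<0$, the drift crosses this ray strictly towards larger $\theta$. So $\{\theta\ge\frac14\}$ is absorbing, and its only critical point is $e^{i/2}$. It suffices to show that this set is entered during the first period.

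A long translation in the direction $e^{i/4}$ carries the compact set $\{Q\le5\}$, within the convex sector, into $\{\theta>\frac18\}$. The gradient flow then carries it into $\{\theta>\frac38\}$ in bounded time. Replace the translation by a large constant force acting for a short time. We obtain one bounded control in the direction of the noise which steers all of $\{Q\le5\}$ into $\{\theta>\frac13\}$. It does not depend on $R$, and the controlled paths lie in $\{Q<K\}$ if $K$ is large.

Add this control to (6·1) by Girsanov's theorem. The relative entropy is at most $A\ell/K$, for an absolute constant $A$. Under the new law, absorption has probability at least $\frac12$ when $\beta_0$ is small and $\Theta$ large. If $K\ge4A$, its original probability is thus at least $\Theta^{-1/2}/C$.

From anywhere in $\{Q<\Lambda\}$, the process is stopped or enters $\{Q\le5\}$ in bounded time with probability at least $\frac12$. So there are $\Theta/C$ successive trials. The chance that all fail without the process being stopped is at most $\exp(-\Theta^{1/2}/C)$. ∎

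*The potential.* Put $M:=48K$ and $R:=64KM^2$, and take $\Lambda$ and $\beta_0$ from the lemma. Choose polynomials $\tilde Q_a$ which are very close to $Q_a$ in $C^1$ on $\{Q_a\le\Lambda\}$, and a very small $\lambda>0$. Set
$$F(w,w',x):=\tilde Q_1(w)+\tilde Q_0(w')+\lambda(\tfrac12x^2-x\operatorname{Im}w').$$
Choose an integer $N\ge\max(4,2\deg F)$. Then
$$U(z,z',s,x):=s^NF(z/s^2,z'/s^2,x)$$
is a polynomial on $\mathbb R^6$. Noise will act on $z$ or $z'$ only.

For $s>0$, put $w=z/s^2$, $w'=z'/s^2$ and $y:=s^{2-N}/(N(N-2))$. Equation (1·2) gives
$$\dot y=F-\frac2N(w\cdot\nabla_wF+w'\cdot\nabla_{w'}F),\qquad\dot x=-\lambda s^N(x-\operatorname{Im}w'). \tag{6·2}$$
Suppose $x$ starts at $0$ and both switches stay in $\{Q<\Lambda\}$. Then $x$ and $\dot y$ are bounded. For small $s$, in the time scale $d\tau=s^{N-4}dt$, each switch satisfies (6·1). Noise of variance rate $\nu$ gives $\kappa=\nu/s^N$. The term $\beta$ collects the approximation error and terms $O(\lambda)$ and $O(s^2)$.

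If both switches are in $\{Q\le4\}$, then $|\dot y|\le C_2$, where $C_2\ge1$ is absolute. If $w\in O_\pm$ and $w'\in O_+\cup O_-$, then
$$\tfrac12\le\pm\dot y\le\tfrac32. \tag{6·3}$$

*The schedule.* We have $s^N=c\,y^{-p}$, with $c$ constant and $p=N/(N-2)\in(1,2]$. Let $y_i:=2^i$ and let $s_i$ be the corresponding value of $s$. Put
$$v_i:=s_i^N,\qquad\Theta_i:=1/s_i,\qquad\ell_i:=\log\Theta_i.$$

The schedule consists of stages $i\ge i_0$. In stage $i$, both periods of a pulse last for real time $s_iy_i$. While $y\in[y_i/4,2My_i]$, this is a pulse of length $\Theta_i$, and it changes $y$ by $o(y_i)$. We use two strengths.

A *strong* pulse has $\nu=16Kv_i/\ell_i$, so that $K/\ell_i\le\kappa\le R/\ell_i$ on this range of $y$.

A *weak* pulse has $\nu=v_i/(24\ell_i)$, so that $\kappa\le1/(6\ell_i)$ if $y\le2y_i$, and $\kappa\ge K/\ell_i$ if $y\ge My_i/2$.

Stage $i$ has a sign, to be chosen below. It begins with a noiseless period of length $y_i$. It continues with a number of *cycles*, each made up of:

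1. a strong pulse on $w'$, with the sign of the stage;
2. a weak negative pulse on $w$;
3. a noiseless period of length $y_i/8C_2$;
4. a strong positive pulse on $w$.

Start with both switches at their positive minima, $x=0$ and $y=y_{i_0-1}$. Suppose that every pulse behaves as in Lemma 6. Then $w\in O_+$ at the start of every cycle and every stage, and during a cycle $y$ varies by at most $y_i/4$.

If a cycle starts with $y\le y_i$, the weak pulse leaves $w$ in $O_+$, so by (6·3) the cycle increases $y$. If it starts with $y\ge My_i$, the weak pulse moves $w$ to $O_-$, and the cycle decreases $y$. Thus cycles preserve the interval $[y_i/2,(M+1)y_i]$. By (6·3), the noiseless period opening the next stage carries this interval into the one for $i+1$. So $y$ always lies in the required range.

Now suppose that (1·3) fails. Then $\int^\infty\sigma^2\log(1/\sigma)\,dt=\infty$, for otherwise $\sigma^2\le1/t$ eventually and (1·3) would follow. Put
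$$t_i:=\sup\{t:\sigma(t)^2\ge16Kv_i/\ell_i\}.$$
For $t>t_{i-1}$ we have $\sigma^2\log(1/\sigma)\le Cv_i$. Hence
$$\sum v_iD_i=\infty,\qquad\text{where }D_i:=\tfrac12\min(t_i-t_{i-1},\,1/v_i).$$

If $D_i\ge4y_i$, give stage $i$ as many cycles as fit into time $D_i$; otherwise give it none. A stage with cycles ends before time $2y_i+t_i/2<t_i$, so the noise never exceeds $\sigma(t)$. Stage $i$ has $O(1/(v_iy_i))=O(\Theta_i^2)$ pulses. For large $i_0$, therefore, with probability at least $\frac12$ every pulse behaves as supposed.

On this event, measure time by the clock $\int s^Ndt$. The pulses take finite total time, at most $C\sum s_iv_iD_i\le C\sum s_i$. The cycles take infinite total time, because $\sum v_iD_i=\infty$ and $\sum v_iy_i<\infty$. Group the stages into consecutive blocks over which the sums of $v_iD_i$ tend to infinity, and give the blocks alternate signs. We have $\pm\operatorname{Im}w'>0.4$ on $O_\pm$, so (6·2) gives
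$$\limsup x\ge0.4,\qquad\liminf x\le-0.4 .$$
Meanwhile $z$, $z'$ and $s$ tend to $0$. The path is bounded and does not converge.

Finally, add a seventh coordinate $x_7$, with potential $x_7^2/2$ and independent noise of size $\sigma(t)$. It tends to $0$ by (1·1) and [3]. The whole schedule is deterministic and has norm exactly $\sigma(t)$. ∎

## 7. *Some concluding remarks*

The quantity $\sigma^2\log t$ appears in (1·1) and in (1·3) for the same reason: it is the height of the barriers that the noise can still cross at time $t$. At an isolated minimum it need only tend to zero. On a singular critical set, anisotropic noise can convert that height into a speed, and so it must be integrable.

The tests in Theorem 1 are exact for the class of all analytic potentials. A particular potential may tolerate slower cooling, as a single well does. We make no claim that the limit is a minimum, or that seven is the least dimension in which the matrix and scalar criteria differ.
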